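# HOW LONG MUST THE ANCHOR WINDOW BE? A FOURTH-ROOT THRESHOLD FOR MONTE CARLO REGRET MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward-transformed Monte Carlo counterfactual regret minimization (RT-MCCFR$^+$) lowers the noise floor of sampled regret matching by pulling the current strategy toward an anchor, the average of the preceding window of iterates. We ask how long that window must be, and answer for zero-sum matrix games in which the sampling noise persists at equilibrium. With window length $W$ at round $T$, and for every anchor strength, the mean squared distance of the last iterate to the Nash set is at most of order
$$\min\{1,\ \sqrt T/W^2+1/\sqrt T\}.$$
If the equilibrium is unique, this order is exact on average over $[T/2,T]$. If it is also fully mixed, the order is exact at round $T$ itself. With a unique equilibrium, the last iterate and the anchor therefore converge in mean if and only if $W/T^{1/4}\to\infty$. A run with a fixed window improves for about $W^2$ rounds and then deteriorates. After about $W^4$ rounds it is back at a constant floor, which no anchor strength removes.

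## 1 INTRODUCTION

Monte Carlo counterfactual regret minimization (MCCFR) (Lanctot et al., 2009) solves zero-sum games by feeding sampled payoffs to a regret minimizer such as regret matching plus (RM$^+$) (Tammelin, 2014). Its average strategy converges, while its current strategy is observed to stall at a noise floor. RT-MCCFR$^+$ (Anonymous, 2026) divides the run into windows and regularizes the payoffs in each window toward the mean strategy of the previous one. The regrets carry over from window to window.

The theorem of Anonymous (2026) concerns a single window: a $2\times2$ game, a strong fixed anchor, and convergence to the regularized fixed point. The budget sweeps in the same paper hold the window length fixed and let the run continue, and the error of the last iterate keeps falling. Would it fall forever? If not, how fast must the window grow?

There is a natural guess. Under sampling, RM$^+$ takes steps of size about $T^{-1/2}$, so it needs about $\sqrt T$ rounds to solve one regularized subproblem. This suggests a threshold at $W\approx\sqrt T$.

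The true threshold is $T^{1/4}$. The following scaling argument explains the exponent, and Appendix A supplies the proof. At distance $d$ from equilibrium the iterate circles at speed $d/\sqrt T$, so a short-window anchor trails it by $Wd/\sqrt T$. Because the anchor is a window mean, the first-order effect of its pull telescopes. Only the *square* of the lag, $W^2d^2/T$, is removed from the energy of the dynamics in each round. Sampling adds $T^{-1/2}$ per round. The two balance at $d^2=\sqrt T/W^2$.

The paper makes three contributions.

1. We bound the last-iterate error of the full moving-anchor algorithm, measured to the Nash set (Theorem 4.1). The bound allows any number of actions, any anchor strength, and boundary or non-unique equilibria.
2. We prove a matching lower bound when the equilibrium is unique (Theorem 4.2). This gives the threshold $T^{1/4}$ and shows that the noise floor returns under every fixed window (§5).
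3. We show that, with a unique equilibrium and $W\ge\sqrt T$, the anchor has mean squared error $O(1/W)$ (Theorem 4.3). It beats the order of the raw iterate once $W\gg\sqrt T$, and does not when $W\ll\sqrt T$.

## 2 RELATED WORK

**Regret matching and its last iterate.** RM$^+$ can fail to converge in the last iterate even with exact payoffs, while smoothed and scale-invariant predictive variants converge (Cai et al., 2025; Li & Huang, 2026). Meng et al. (2025) and Ren et al. (2025) obtain convergence through reward transformation, also with exact payoffs. Under sampling, the closest result is the $O(T^{-1/2})$ fixed-anchor bound of Anonymous (2026). We borrow its plan of first showing that the regret norms grow like $\sqrt T$ and then using a norm-weighted potential. Our potential is the Euclidean potential from the mirror-descent view of RM$^+$ (Farina et al., 2021), minimized over the scale of the comparator. Zhang et al. (2025) record that the regret norm is nondecreasing and interpret it as an inverse step size.

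**Moving anchors.** Refreshing a reference strategy goes back to the proximal point method (Rockafellar, 1976) and, for learning in games, to Perolat et al. (2021). For monotone games with noisy gradients, Abe et al. (2024) prove an $O(T^{-1/7}\log T)$ gap with refresh period of order $T^{6/7}$, by solving each subproblem approximately. Masaka et al. (2025) study refreshed anchors under sampling experimentally. Savcı (2026) anchors to a running average, proves local convergence with exact gradients, and examines the harm done by a long lag. We know of no earlier necessary and sufficient condition on the refresh period under noise. Our threshold lies in a range where the iterate moves by $o(1)$ per window, so a window cannot be treated as an approximate solve.

**Learning under noise.** Noise pushes regularized learning away from interior equilibria of zero-sum games (Cauvin et al., 2025). Hsieh et al. (2022) restore convergence of optimistic methods by separating two learning rates, and the window plays a comparable role here. Theorem 4.3 is in the spirit of Polyak & Juditsky (1992). Our constants depend on the game, so our rates are not comparable with the worst-case bandit bounds of Fiegel et al. (2026).

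## 3 PRELIMINARIES

**Matrix games.** Player 1 maximizes and player 2 minimizes $x_1^\top Ax_2$ over $X=\Delta_{n_1}\times\Delta_{n_2}$. Unmarked norms are Euclidean, so $X$ has diameter at most 2. The payoff field $F(x)=(Ax_2,-A^\top x_1)$ is linear and skew-symmetric. NashConv is $\mathrm{expl}(x)=\max_{y\in X}\langle F(x),y-x\rangle$. We write $X^\star$ for the Nash set and $d(x)$ for the distance to it.

**Two classical facts.** By the error bound of Hoffman (1952), $\mathrm{expl}(x)$ lies between two positive, game-dependent multiples of $d(x)$. By strict complementarity (Goldman & Tucker, 1956), if the equilibrium is unique, every action outside its support earns strictly less against it than the actions in the support.

**Sampled payoffs.** Let $\mathbb E_t$ condition on the history before round $t$. In round $t$ the players hold the profile $x^t$ and observe
$$\hat u^t=F(x^t)+\zeta^t+\xi^t,\qquad \mathbb E_t\xi^t=0,\qquad \|\hat u^t\|_\infty\le U. \tag{1}$$
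Here $\zeta^t=0$ for simultaneous updates, and $\zeta^t=(0,-A^\top(x_1^{t+1}-x_1^t))$ for alternating updates. This covers external sampling (ES), and outcome sampling (OS) with a fixed exploration rate.

## 4 METHOD AND GUARANTEES

**Reward transformation.** Fix an anchor strength $\mu>0$. Starting from $\theta^1=0$, player $i$ plays $x_i^t=\theta_i^t/\|\theta_i^t\|_1$, or uniformly if $\theta_i^t=0$. The update is
$$\tilde u^t=\hat u^t-\mu(x^t-r^t),\qquad g_i^t=\tilde u_i^t-\langle\tilde u_i^t,x_i^t\rangle\mathbf 1,\qquad \theta^{t+1}=[\theta^t+g^t]^+. \tag{2}$$
This is RT-MCCFR$^+$ on a matrix game. Its optional uniform perturbation is treated in §5.

**Windowed anchor.** A *schedule* is a nondecreasing function $w:\mathbb N\to\mathbb N$ with $w(2t)\le2w(t)$. Window $k$ consists of the rounds $\tau_k\le t<\tau_{k+1}$, where $\tau_0=1$, $W_k=w(\tau_k)$ and $\tau_{k+1}=\tau_k+W_k$. During window $k$ the anchor is $r^t=r_k$. The first anchor $r_0$ is uniform, and $r_{k+1}$ is the mean of $x^t$ over window $k$.

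**Assumptions.** All results assume (1) and the following two conditions.

- **(A-var)** Each player $i$ has two actions $a_i\ne a_i'$, each used by some optimal strategy, with $\mathbb E_t(\hat u_i^t(a_i)-\hat u_i^t(a_i'))^2\ge\sigma^2>0$ for all $t$.
- **(A-init)** After the first round, both regret vectors have norm at least $\nu>0$.

Both hold under ES and OS whenever $A$ has distinct nonzero entries and no pure saddle point. In that case both players mix at every equilibrium. Under ES a sampled payoff difference is a difference of distinct entries, and under OS its second moment is at least $\min A_{jl}^2$. The first estimate is nonconstant and takes finitely many values.

**Constants and horizons.** Positive constants $b,B$ depend only on $(A,U,\sigma)$. Positive constants $c,C,K,T_0,\varepsilon_0$ may also depend on $(\mu,\nu)$. None depends on the schedule, and $b,B,c,C$ may change between occurrences. For a horizon $T$ put
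$$W=w(T),\qquad \beta=\min\Big\{1,\ \frac{\sqrt T}{W^2}+\frac1{\sqrt T}\Big\}.$$
Call $T$ *admissible* if $T\ge T_0$ and $W\le T/(K\log T)$, where $T_0$ and $K$ are sufficiently large. We write $\operatorname{avg}$ for the mean over the integers $t\in[T/2,T]$.

**Theorem 4.1 (Upper bound).** *For every admissible $T$ and every $t\in[T/4,T]$,*
$$\mathbb E\,d(x^t)^2+\mathbb E\,d(r^t)^2\le C\beta .$$

**Theorem 4.2 (Matching lower bound).** *Suppose the equilibrium is unique and $T$ is admissible. Then*
$$\operatorname{avg}\mathbb E\,d(x^t)^2\ge c\beta. \tag{3}$$
*If $W\le\varepsilon_0\sqrt T$, then moreover*
$$\min\big\{\operatorname{avg}\mathbb E\,d(x^t)^2,\ \operatorname{avg}\mathbb E\,d(r^t)^2\big\}\ \ge\ \frac{b}{1+CW^2/\sqrt T}. \tag{4}$$
*If the equilibrium is fully mixed, (3) and (4) also hold with each average replaced by the value at $t=T$.*

**Theorem 4.3 (The anchor under long windows).** *Suppose the equilibrium is unique, $T$ is admissible and $W\ge\sqrt T$. Then $\mathbb E\,d(r^T)^2\le C/W$.*

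The proofs are in Appendix A.

## 5 CONSEQUENCES

**The critical window.** The two bounds together characterize convergence.

**Corollary 5.1.** *Suppose the equilibrium is unique and $w(T)=o(T/\log T)$. Then*
$$\mathbb E\,\mathrm{expl}(x^T)\to0\iff\mathbb E\,\mathrm{expl}(r^T)\to0\iff w(T)/T^{1/4}\to\infty .$$

*Proof.* Since $d\le2$ and $\mathrm{expl}$ is comparable to $d$, expected NashConv tends to zero exactly when $\mathbb E\,d^2$ does. If $w(T)/T^{1/4}\to\infty$, then $\beta\to0$ and Theorem 4.1 applies. Otherwise $W^2/\sqrt T$ is bounded along a sequence of horizons, and (4) gives a constant lower bound along it. ∎

For $w(t)=\lceil t^\alpha\rceil$ and a unique, fully mixed equilibrium, the mean squared errors are as follows.

| Window exponent | Last iterate | Anchor |
|---|---|---|
| $0\le\alpha\le1/4$ | $\Theta(1)$ | $\Theta(1)$ |
| $1/4<\alpha<1/2$ | $\Theta(T^{1/2-2\alpha})$ | $\Theta(T^{1/2-2\alpha})$ |
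| $1/2\le\alpha<1$ | $\Theta(T^{-1/2})$ | $O(T^{-\alpha})$ |

**What happens with a fixed window?** Let $w\equiv W$ and let the equilibrium be unique. Over admissible horizons, $\operatorname{avg}\mathbb E\,d(x^t)^2$ has order $T^{-1/2}$ up to $T=W^2$, where it reaches its smallest order, $1/W$. It then *rises* like $\sqrt T/W^2$, and from $T=W^4$ on it has order one.

By (4), the limit inferior of the averaged error is at least $b$, for the anchor as well as the iterate. This $b$ depends on neither $W$ nor $\mu$. The proof of (4) is also valid for $\mu=0$ and $w\equiv1$, so the same constant bounds the noise floor of plain RM$^+$ from below.

The sweeps of Anonymous (2026) stop after 48 windows, far short of $W^2$ rounds. Their continued improvement is consistent with this picture.

**The uniform perturbation.** RT-MCCFR$^+$ may execute $P_ix_i$ in place of $x_i$, where $P_i=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/n_i$. RM$^+$ ignores multiples of $\mathbf 1$ in its payoffs. For fixed $\gamma<1$, the base strategies therefore follow (1)–(2) for the matrix $A_\gamma=P_1AP_2/(1-\gamma)$ and the strength $(1-\gamma)\mu$. Our theorems apply with their hypotheses read for $A_\gamma$.

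Halving $\gamma$ down to a positive floor affects a bounded number of initial windows. These rounds add $O(W)$ to the sums in Lemma A.2 and are used nowhere else. The fixed-window conclusion thus also covers the original perturbation schedule.

## 6 CONCLUSION

The anchor window has two scales. Above $T^{1/4}$ the lag of the anchor dissipates enough energy to overcome the sampling noise. At $T^{1/2}$ the raw iterate reaches its best order, and longer windows improve only the anchor. Our results concern matrix games and runs with at least $K\log T$ windows. Matrix games are extensive-form games, so no schedule $w=O(T^{1/4})$ can converge on all game trees. Whether the same exponent suffices on deeper trees remains open.

## REFERENCES

K. Abe, M. Sakamoto, K. Ariu, and A. Iwasaki. Boosting perturbed gradient ascent for last-iterate convergence in games. arXiv:2410.02388, 2024.

Anonymous. Improving last-iterate convergence in Monte Carlo counterfactual regret minimization. Submitted to ICLR 2027, 2026.

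Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. *ICLR*, 2025.

P.-L. Cauvin, D. Legacci, and P. Mertikopoulos. The impact of uncertainty on regularized learning in games. arXiv:2506.13286, 2025.

G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. *AAAI*, 2021.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087, 2026.

A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

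Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, and P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. arXiv:2206.06015, 2022.

M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. *NeurIPS*, 2009.

B. Li and L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026.

W. Masaka, M. Sakamoto, K. Abe, K. Ariu, T. Sandholm, and A. Iwasaki. On the power of perturbation under sampling in solving extensive-form games. arXiv:2501.16600, 2025.

L. Meng et al. Efficient last-iterate convergence in solving extensive-form games. *NeurIPS*, 2025.

J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*, 2021.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

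H. Ren, Y. Wu, S. Qi, J. Zhang, X. Sun, T. Ma, and X. Wang. Efficient last-iterate convergence in regret minimization via adaptive reward transformation. arXiv:2509.13653, 2025.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

C. Savcı. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.

O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407, 2025.

## A PROOFS

### A.1 Setting and notation

Fix an admissible $T$. Let $N_{i,t}=\|\theta_i^t\|$. Let $\chi^t=\theta^{t+1}-\theta^t-g^t$ be the amount added by clipping, so that $0\le\chi^t\le|g^t|$ coordinatewise. For $y\in X^\star$ define the potential and the slack
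$$L_t(y)=\sum_i\big(\|y_i\|N_{i,t}-\langle y_i,\theta_i^t\rangle\big),\qquad \Gamma_y(x)=\langle F(y),y-x\rangle=\langle F(x),y-x\rangle\ge0 .$$

### A.2 Three lemmas

**Lemma A.1 (Energy balance).** *On every path, for $y\in X^\star$,*
$$N_{i,t+1}^2-N_{i,t}^2=\|g_i^t\|^2-\|\chi_i^t\|^2\ge\|\theta_i^{t+1}-\theta_i^t\|^2, \tag{5}$$
$$\|x_i^t-x_i^s\|\le B\|\theta_i^t-\theta_i^s\|/N_{i,t}\qquad(t\ge2), \tag{6}$$
$$b\sum_iN_{i,t}\|x_i^t-y_i\|^2\le L_t(y)\le B\sum_iN_{i,t}\|x_i^t-y_i\|^2. \tag{7}$$
*With $f_t=\sum_i\|y_i\|(N_{i,t+1}-N_{i,t})+\langle\zeta^t,x^t-y\rangle$,*
$$\begin{aligned}L_{t+1}(y)-L_t(y)={}&f_t+\langle\xi^t,x^t-y\rangle-\Gamma_y(x^t)-\langle y,\chi^t\rangle\\&-\tfrac\mu2\|x^t-r^t\|^2+\tfrac\mu2\big(\|r^t-y\|^2-\|x^t-y\|^2\big).\end{aligned} \tag{8}$$
*For every interval $I\subseteq[1,T]$,*
$$\sum_{t\in I}\big(\|r^t-y\|^2-\|x^t-y\|^2\big)\le12W. \tag{9}$$

*Proof.* We have $\langle\theta_i^t,g_i^t\rangle=0$, and $\theta_i^{t+1}$ and $\chi_i^t$ have disjoint supports. Expanding $\|\theta_i^t+g_i^t\|^2$ gives the equality in (5). The two sides of the inequality differ by $2\langle\theta_i^t,\chi_i^t\rangle\ge0$.

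For (6), put $v=\theta_i^t-\theta_i^s$ and note that $x_i^t-x_i^s=(v-\langle\mathbf 1,v\rangle x_i^s)/\|\theta_i^t\|_1$.

For (7), the $i$th term of $L_t(y)$ equals
$$\tfrac12N_{i,t}\|y_i\|\,\big\|x_i^t/\|x_i^t\|-y_i/\|y_i\|\big\|^2,$$
and $v\mapsto v/\|v\|$ is bi-Lipschitz on a simplex.

For (8), use $-\langle y,g^t\rangle=\langle\tilde u^t,x^t-y\rangle$, substitute (1)–(2), and polarize $\langle x^t-r^t,x^t-y\rangle$.

For (9), Jensen's inequality bounds the contribution of a complete window by $W_k(\|r_k-y\|^2-\|r_{k+1}-y\|^2)$. The $W_k$ are nondecreasing, so summation by parts bounds the total by $4W$. At most two incomplete windows add $4W$ each. ∎

We will also use a consequence of (2). Since $g_i^t(a_i)-g_i^t(a_i')=\tilde u_i^t(a_i)-\tilde u_i^t(a_i')$,
$$g_i^t(a_i)^2+g_i^t(a_i')^2\ge\tfrac14\big(\hat u_i^t(a_i)-\hat u_i^t(a_i')\big)^2-\mu^2\|x^t-r^t\|^2. \tag{10}$$

**Lemma A.2 (Growth of the regret norms).** *Let $t_0$ be the first window start with $t_0\ge T/8$. With probability at least $1-Ce^{-c\sqrt T}$, both players satisfy $b\sqrt T\le N_{i,t_0}\le B\sqrt T$.*

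*Proof.* By (5), $N_{i,t}$ is nondecreasing and at most $C\sqrt t$. By (5), (6), (A-init) and $1-v\le\log(1/v)$,
$$\sum_{t<t_0}\|x^{t+1}-x^t\|^2\le4+B\sum_i\sum_{2\le t<t_0}\Big(1-\frac{N_{i,t}^2}{N_{i,t+1}^2}\Big)\le C\log T .$$
Cauchy–Schwarz then gives $\sum_{t<t_0}|f_t|\le C\sqrt{T\log T}$.

By convexity of $X^\star$, we can fix an equilibrium $y$ that uses all four actions in (A-var). By the Azuma–Hoeffding inequality, outside an event of probability $Ce^{-c\sqrt T}$,
$$\sum_{t<t_0}\langle\xi^t,x^t-y\rangle\le T^{3/4},\qquad\sum_{t<t_0}\big(\hat u_i^t(a_i)-\hat u_i^t(a_i')\big)^2\ge\sigma^2T/9\quad(i=1,2).$$
Sum (8), using (9), $L_1=0$ and $L_{t_0}\ge0$:
$$\sum_{t<t_0}\Big(\langle y,\chi^t\rangle+\tfrac\mu2\|x^t-r^t\|^2\Big)\le C(T^{3/4}+W)\le CT/\log T .$$

Every coordinate contributes a nonnegative amount to $\|g_i^t\|^2-\|\chi_i^t\|^2$. Keep only $a_i$ and $a_i'$, for which $\chi_i^t(a)^2\le C\langle y,\chi^t\rangle$. Then (5) and (10) give
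$$N_{i,t_0}^2\ge\sigma^2T/36-CT/\log T.$$
In the other direction, $N_{i,t_0}^2\le B\sum_{t<t_0}(1+\mu^2\|x^t-r^t\|^2)\le BT+CT/\log T$. Take $T_0$ large. ∎

**Conditioning.** From now on we condition on an arbitrary history before round $t_0$ that satisfies Lemma A.2. Removing the conditioning adds at most $Ce^{-c\sqrt T}$ to our upper bounds and at most halves our lower bounds.

For $t_0\le t\le T$, (5) and (6) give, on every path,
$$b\sqrt T\le N_{i,t}\le C\sqrt T,\qquad (N_{i,t+1}-N_{i,t})+\|x^{t+1}-x^t\|+\|\zeta^t\|+|f_t|\le C/\sqrt T. \tag{11}$$
By the doubling condition on $w$, every window starting in $[t_0,T]$ has length in $[W/8,W]$.

**Lemma A.3 (Regret on an interval).** *For $t_0\le s<s'\le T$ there is a random variable $M_{s,s'}\ge0$ with $\mathbb EM_{s,s'}^2\le C(s'-s)$ such that, for all $y\in X$,*
$$\sum_{t=s}^{s'-1}\langle F(x^t)-\mu(x^t-r^t),\,y-x^t\rangle\le C\sqrt T\,\|x^{s'}-x^s\|+M_{s,s'} .$$

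*Proof.* Since $\chi^t\ge0$, we have $\sum_t\langle\tilde u^t,y-x^t\rangle\le\langle y,\theta^{s'}-\theta^s\rangle$. Writing $\theta_i^t=N_{i,t}x_i^t/\|x_i^t\|$ and using (11),
$$\|\theta^{s'}-\theta^s\|\le C\sqrt T\|x^{s'}-x^s\|+C(s'-s)/\sqrt T.$$
So we may take
$$M_{s,s'}=C(s'-s)/\sqrt T+2\Big\|\sum_t\xi^t\Big\|+\Big|\sum_t\langle\xi^t,x^t\rangle\Big|.$$
The two sums are martingales with bounded increments, which gives the second-moment bound. ∎

### A.3 Proof of Theorem 4.1

We may assume $W\ge T^{1/4}$, since otherwise $\beta=1$. Put $R=\max\{1,\sqrt T/W\}$. Steps 1–3 concern windows with $t_0\le\tau_k<\tau_{k+1}\le T$.

**Step 1 (the lag dissipates energy).** For $y\in X^\star$ and $\tau_k\le t\le\tau_{k+1}$, let
$$V_{k,t}(y)=\frac1{W_k}\Big[L_t(y)+\frac\mu2(\tau_{k+1}-t)\|r_k-y\|^2+\frac\mu2\sum_{s=\tau_k}^{t-1}\|x^s-y\|^2\Big],$$
and write $V_k=V_{k,\tau_k}$. If $y$ is determined before round $t$ of window $k$, then (8) and (11) give
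$$\mathbb E_tV_{k,t+1}(y)\le V_{k,t}(y)-\frac{\mu}{2W_k}\|x^t-r_k\|^2+\frac C{W_k\sqrt T}. \tag{12}$$
This also holds for the rounds $t\le T$ of the window containing $T$. Jensen's inequality and $W_{k+1}\ge W_k$ give $V_{k+1}(y)\le V_{k,\tau_{k+1}}(y)$.

Define
$$v_k=\mathbb E\min_{y\in X^\star}V_k(y),\qquad D_k=\frac1{W_k}\sum_{t=\tau_k}^{\tau_{k+1}-1}\mathbb E\|x^t-r_k\|^2 .$$
The function $V_k$ is strongly convex and known at the start of window $k$. Applying (12) to its minimizer gives
$$v_{k+1}\le v_k-\tfrac\mu2D_k+C/\sqrt T. \tag{13}$$

**Step 2 (an exploitable anchor forces a lag).** Let $\ell=\lfloor W_k/2\rfloor$. For $\tau_k\le s<\tau_k+\ell$, apply Lemma A.3 with $s'=s+\ell$ and with $y$ a best response to $r_k$. Each summand is at least $\mathrm{expl}(r_k)-C\|x^t-r_k\|$, so
$$\ell\,\mathrm{expl}(r_k)\le C\sum_{t=s}^{s+\ell-1}\|x^t-r_k\|+C\sqrt T\big(\|x^{s+\ell}-r_k\|+\|x^s-r_k\|\big)+M_{s,s+\ell}.$$
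All the iterates here belong to window $k$. Square, take expectations and average over $s$. With Hoffman's bound, this gives
$$\mathbb E\,d(r_k)^2\le C(R^2D_k+1/W). \tag{14}$$

**Step 3 (closing the recursion).** Now let $y$ be the equilibrium nearest to $r_k$. By (12), $v_{k+1}\le\mathbb EV_{k,t}(y)+C/\sqrt T$ for every $t$ in window $k$. Average over $t$, and use (7), (14) and $1/W\le R/\sqrt T$:
$$v_{k+1}\le CR\big(D_k+\mathbb E\,d(r_k)^2\big)+C/\sqrt T\le CR^3\big(D_k+1/\sqrt T\big).$$
Combining this with (13),
$$(1+cR^{-3})\,v_{k+1}\le v_k+C/\sqrt T .$$

The recursion starts at time $t_0$ from a value of at most $CR$, and runs for at least $cT/W$ windows before time $T/5$. Hence, for $\tau_k\in[T/5,T]$,
$$v_k\le CR^3/\sqrt T+CR\,e^{-cT/(WR^3)}\le CR^3/\sqrt T. \tag{15}$$
For the last inequality, if $W\le\sqrt T$, the exponent equals $-c\sqrt T/R^2$ and we use $e^{-v}\le1/v$. If $W>\sqrt T$, we use $T/W\ge K\log T$ with $K$ large.

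**Step 4 (back to the iterates).** Let $t\in[T/4-2W,T]$ lie in window $k$, so that $\tau_{k-1}\ge T/5$.

Suppose $W\le\sqrt T$, and let $y$ minimize $V_k$. By (12) and (15), $\mathbb EL_t(y)\le CWR^3/\sqrt T=CR^2$. Then (7) gives $\mathbb E\,d(x^t)^2\le CR^2/\sqrt T=C\sqrt T/W^2$.

Suppose $W>\sqrt T$, and let $y$ minimize $V_{k-1}$. Both $\mathbb EV_{k-1}(y)$ and $\mathbb EV_k(y)$ are at most $C/\sqrt T$. Thus $\mathbb EL_{\tau_{k-1}}(y)\le CW/\sqrt T$, and $\mathbb E\|r^s-y\|^2\le C/\sqrt T$ throughout both windows. By (7), (8) and (11),
$$\mathbb EL_{s+1}(y)\le(1-c/\sqrt T)\,\mathbb EL_s(y)+C/\sqrt T\qquad(\tau_{k-1}\le s<t).$$
At least $W/8$ such steps precede $t$, so
$$\mathbb EL_t(y)\le C+C(W/\sqrt T)e^{-cW/\sqrt T}\le C.$$
By (7), $\mathbb E\,d(x^t)^2\le C/\sqrt T$.

Finally, for $t\ge T/4$ the anchor $r^t$ is a mean of iterates in the range just treated, and $d^2$ is convex. ∎

### A.4 Proof of Theorem 4.2

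Let $x^\star$ be the equilibrium, $e^t=x^t-x^\star$ and $m_t=\mathbb E\|e^t\|^2$. Let $P$ set to zero the coordinates outside the support of $x^\star$, and put $Q=I-P$. The off-support mass is $o_t=\|Qx^t\|_1\le B\|e^t\|$. Strict complementarity gives
$$\Gamma_{x^\star}(x)\ge b\|Qx\|_1,\qquad\text{and}\qquad\Gamma_{x^\star}(x)=0\ \text{ if }Qx=0. \tag{16}$$

Put $\varepsilon=W/\sqrt T$ and $\Lambda=W^2/\sqrt T$. Call the window *short* if $\varepsilon\le\varepsilon_0$ and *long* otherwise. The constant $\varepsilon_0\le1$ is chosen small after the other constants of the short case.

For short windows, (11) gives $\|x^t-r^t\|\le C\varepsilon$ for $t_0+W\le t\le T$, so we may assume $\mu\|x^t-r^t\|\le1$ there. Hence $\|\tilde u^t\|+\|g^t\|\le B$ in these rounds. By (5) and Lemma A.2, the bounds (11) then hold on $[T/4,T]$ with $B$ in place of $C$. This is what makes the floor independent of $\mu$.

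The potential $L_t$ loses energy at first order in $o_t$, through the slack in (8). For a lower bound we replace it by
$$\Psi_t=\sum_i\Big(\|x_i^\star\|\,\|P\theta_i^t\|-\langle x_i^\star,\theta_i^t\rangle+\|Q\theta_i^t\|_1^3/T\Big).$$
If $x^\star$ is fully mixed, then $\Psi_t=L_t(x^\star)$.

**Lemma A.4 (Sampling adds energy).** *For short windows and $T/4\le t\le T$,*
$$b\sqrt T\|e^t\|^3\le\Psi_t\le B\sqrt T\|e^t\|^2,\qquad|\Psi_{t+1}-\Psi_t|\le B(\|e^t\|+T^{-1/2}). \tag{17}$$
*There are $\delta_0,b_1>0$, depending only on $(A,U,\sigma)$, such that whenever $\|e^t\|\le\delta_0$,*
$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge\frac{b_1-C\|x^t-r^t\|}{\sqrt T}-\mu\langle x^t-r^t,e^t\rangle-\big(B\|e^t\|+C\|x^t-r^t\|\big)o_t. \tag{18}$$
*For long windows the same holds, with all constants allowed to depend on $\mu$.*

*Proof.* Drop the index $t$. When $Px_i\ne0$, let $z_i=Px_i/\|Px_i\|_1$, so that $\|z_i-x_i\|\le2\|Qx_i\|_1$.

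The upper bound on $\Psi$ follows from (7) and $\Psi\le L(x^\star)+B\sqrt T o^3$. For the lower bound, the cubic term of player $i$ is at least $b\sqrt T\|Qx_i\|_1^3$, and the other two terms have a nonnegative sum. This suffices if $\|Qx_i\|_1\ge1/2$. Otherwise those two terms sum to at least $b\sqrt T\|z_i-x_i^\star\|^2$, as in (7), and we use $\|e_i\|\le\|z_i-x_i^\star\|+2\|Qx_i\|_1$.

Take $\delta_0$ below a quarter of the least positive coordinate of $x^\star$. If $\|e\|\le2\delta_0$, each support coordinate of $\theta$ is at least $b\sqrt T$, so none is clipped. With $\omega_i=z_i/\|z_i\|$, Taylor expansion gives
$$\|P\theta_i+Pg_i\|-\|P\theta_i\|=\langle\omega_i,g_i\rangle+\frac{\|Pg_i\|^2-\langle\omega_i,g_i\rangle^2}{2\|P\theta_i\|}+O(1/T).$$
Here and below, $O(\cdot)$ hides a constant $B$. Since $\langle z_i,g_i\rangle=\langle\tilde u_i,z_i-x_i\rangle=O(o)$ and $\|x_i^\star\|/\|z_i\|=1+O(\|e\|)$,
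$$\|x_i^\star\|\langle\omega_i,g_i\rangle-\langle x_i^\star,g_i\rangle=\langle\tilde u_i,z_i-x_i^\star\rangle+O(\|e\|o).$$
The cubic terms change by $O(o^2+1/T)$. Altogether,
$$\Psi_{t+1}-\Psi_t=\langle\tilde u,z-x^\star\rangle+\sum_i\frac{\|x_i^\star\|\,\|Pg_i\|^2}{2\|P\theta_i\|}+O(\|e\|o+1/T). \tag{19}$$
This proves the increment bound in (17) when $\|e\|\le\delta_0$. For larger $\|e\|$ it follows from $|\Psi_{t+1}-\Psi_t|\le B$.

By (16), $\langle F(z),z-x^\star\rangle=0$, so $\langle F(x),z-x^\star\rangle=O(\|e\|o)$. Therefore
$$\mathbb E_t\langle\tilde u,z-x^\star\rangle\ge-\mu\langle x-r,e\rangle-(B\|e\|+2\mu\|x-r\|)\,o-B\|e\|/\sqrt T .$$
By (10) and (A-var), the sum over $i$ in (19) has conditional mean at least $(b-C\|x-r\|)/\sqrt T$. Shrinking $\delta_0$ and enlarging $T_0$ gives (18). ∎

For $t\in[T/3,T]$ define the local sums
$$\bar m_t=\frac1W\sum_{s=t-4W}^{t-1}m_s,\qquad\bar o_t=\mathbb Eo_t+\frac1W\sum_{s=t-2W}^{t-1}\mathbb Eo_s .$$

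**Lemma A.5 (The lag is small near equilibrium).** *For short windows, $\sum_{T/3\le t\le T}\bar o_t\le B_1\sqrt T$, with $B_1$ depending only on $(A,U,\sigma)$. Moreover, for $t\in[T/3,T]$,*
$$\Omega_t:=\mathbb E\Big[\mathbf 1\{\|e^t\|\le\delta_0\}\,\frac1W\sum_{s=t-2W}^{t-1}\|x^t-x^s\|^2\Big]\le C\Big(\frac\varepsilon{\sqrt T}+\varepsilon^2\bar m_t+\varepsilon\bar o_t\Big).$$

*Proof.* Sum (8) over $[T/4,T]$ with $y=x^\star$, and use (7), (9), (11) and (16). This gives $b\sum_t\mathbb Eo_t\le B\sqrt T+6\mu W\le B\sqrt T$, which proves the first claim.

By (6), $\|x^t-x^s\|^2\le B\|\theta^t-\theta^s\|^2/T$. The off-support part $\|Q(\theta^t-\theta^s)\|$ is bounded both by $CW$ and by $C\sqrt T(o_t+o_s)$. Multiplying the two bounds shows that it contributes at most $C\varepsilon\bar o_t$.

If $\|e^t\|\le\delta_0$, then $\|e^j\|\le2\delta_0$ for $t-2W\le j\le t$. No support coordinate is clipped in these rounds, so $P(\theta^t-\theta^s)=\sum_{j=s}^{t-1}Pg^j$. We now drop the indicator. The map $x\mapsto P(F_i(x)-\langle F_i(x),x_i\rangle\mathbf 1)$ is Lipschitz and vanishes at $x^\star$, so
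$$\|\mathbb E_jPg^j\|\le C\big(\|e^j\|+\|r^j-x^\star\|+T^{-1/2}\big).$$
Each $r^j$ is a convex combination of the preceding $2W$ iterates, with weights at most $8/W$. Splitting the sum into its conditional means and a martingale gives
$$\mathbb E\Big\|\sum_{j=s}^{t-1}Pg^j\Big\|^2\le C(W^2\bar m_t+W).$$
Divide by $T$. ∎

Steps 1–4 treat short windows.

**Step 1 (a bounded test function).** For $t$ in window $k$, interpolate between consecutive anchors by
$$\rho^t=r_k+\frac1{W_k}\sum_{s=\tau_k}^{t-1}(x^s-r_k),\qquad\text{and put}\qquad H_t=\frac{\Psi_t+\frac\mu2W_k\|\rho^t-x^\star\|^2}{\sqrt T}.$$
Then $\rho^{t+1}=\rho^t+(x^t-r^t)/W_k$, including in the last round of a window. Since the $W_k$ are nondecreasing,
$$H_{t+1}\ge H_t+Z_t/\sqrt T,\qquad Z_t:=\Psi_{t+1}-\Psi_t+\mu\langle\rho^t-x^\star,x^t-r^t\rangle .$$
By (17) and $T^{-1/2}\le\varepsilon$, we have $|Z_t|\le B\|e^t\|+C\varepsilon$ and $0\le H_t\le B\|e^t\|^2+C\varepsilon$.

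For $\delta\le\delta_0$, on the event $\|e^t\|\le\delta$, (18) gives
$$\mathbb E_tZ_t\ge\frac{b_1}{2\sqrt T}-\mu\|x^t-\rho^t\|\,\|x^t-r^t\|-(B_2\delta+C\varepsilon)o_t ,$$
where $B_2$ depends only on $(A,U,\sigma)$. Both $\rho^t$ and $r^t$ are convex combinations of the preceding $2W$ iterates, with weights at most $8/W$. The product of norms, restricted to this event, therefore has expectation at most $8\Omega_t$.

Fix $\delta\le\delta_0$ with $2B_1B_2\delta\le b_1/48$. By (17), we can then fix $h\in(0,b_1/48]$ such that $H_t<h$ implies $\|e^t\|\le\delta$. Both depend only on $(A,U,\sigma)$. Define
$$\phi(v)=v-\frac{v^2}{2h}\quad(v\le h),\qquad\phi(v)=\frac h2\quad(v>h),\qquad\Phi_t=\mathbb E\phi(H_t).$$
The derivative $\phi'(v)=(1-v/h)^+$ is nonnegative and $1/h$-Lipschitz, so
$$\phi(H_{t+1})\ge\phi(H_t)+\phi'(H_t)Z_t/\sqrt T-Z_t^2/(2hT).$$
Moreover $1-H_t/h\le\phi'(H_t)\le\mathbf 1\{\|e^t\|\le\delta\}$. Take expectations and apply Lemma A.5, noting that $\varepsilon^2/\sqrt T=\Lambda/T$. For small $\varepsilon_0$ and $T/3\le t<T$,
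$$\Phi_{t+1}-\Phi_t\ge\frac1T\Big(\frac{b_1}4-Bm_t-C\Lambda\bar m_t\Big)-\frac{2B_2\delta}{\sqrt T}\,\bar o_t. \tag{20}$$

**Step 2 (the averaged bound).** Sum (20) over $2T/3\le t<T$, which is at least $T/4$ rounds. The left side sums to at most $h/2\le b_1/96$. The last term subtracts at most $b_1/48$ in total. Every $m_s$ that occurs has $s\ge T/2$. Hence
$$(B+C\Lambda)\operatorname{avg}m_t\ge\frac{b_1}{16}-\frac{b_1}{48}-\frac{b_1}{96}=\frac{b_1}{32}.$$
This is (4) for the iterate. It also gives (3), because $\beta$ is comparable to $1/(1+\Lambda)$ for short windows.

**Step 3 (the bound at round $T$).** Let $x^\star$ be fully mixed. Then $\bar o_t=0$. Also $m_t\le B\Phi_t$, by (7) and because $\phi(v)\ge\min\{v,h\}/2$ for $v\ge0$.

The proof of Theorem 4.1 gives $m_t\le C/(1+\Lambda)$ on $[T/4,T]$, so (20) implies $\Phi_{t+1}-\Phi_t\ge-C/T$. For $t\ge T/2$ it follows that $\bar m_t\le B\Phi_t+CW/T$. Since $\Lambda W/T=\varepsilon^3$, substituting this into (20) yields
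$$\Phi_{t+1}\ge(1-\lambda/T)\,\Phi_t+\frac{b_1}{8T},\qquad\lambda=B+C\Lambda\in[1,T].$$
Iterating for at least $T/3$ rounds gives $\Phi_T\ge b/\lambda$. On the other hand,
$$\Phi_T\le\mathbb EH_T\le Bm_T+C\varepsilon\bar m_T\le Bm_T+C\varepsilon/(1+\Lambda).$$
For small $\varepsilon_0$ we conclude that $m_T\ge b/(1+C\Lambda)$.

**Step 4 (the anchor).** Split according to whether $\|e^t\|\le\delta_0$. Using $\|x^t-r^t\|\le C\varepsilon$ and Markov's inequality on the complement,
$$\mathbb E\|x^t-r^t\|^2\le8\Omega_t+C\varepsilon^2m_t .$$
Apply Lemma A.5, $m_t\le C/(1+\Lambda)$ and $T^{-1/2}\le2/(1+\Lambda)$. The average of the right side is then at most $C\varepsilon/(1+\Lambda)$. In the fully mixed case, so is its value at $t=T$. Since
$$\mathbb E\|r^t-x^\star\|^2\ge m_t/2-\mathbb E\|x^t-r^t\|^2,$$
Steps 2 and 3 carry over to the anchor for small $\varepsilon_0$.

**Step 5 (long windows).** Now $\beta\le C/\sqrt T$. On $[T/4,T]$, Theorem 4.1 gives $m_t+\mathbb E\|x^t-r^t\|^2\le C/\sqrt T$, and (17) gives $0\le\mathbb E\Psi_t\le C$. Use (18) when $\|e^t\|\le\delta_0$ and (17) otherwise. In both cases,
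$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge\frac{c-C\|x^t-r^t\|}{\sqrt T}-C\|e^t\|^2-C\|e^t\|\,\|x^t-r^t\| .$$
The last product has expectation at most $C\sqrt{m_t}\,T^{-1/4}$. Young's inequality and a large $T_0$ then give
$$\mathbb E\Psi_{t+1}-\mathbb E\Psi_t\ge c/\sqrt T-Cm_t. \tag{21}$$
Summing over $[T/2,T)$ gives $\operatorname{avg}m_t\ge c/\sqrt T$.

If $x^\star$ is fully mixed, (7) gives $m_t\le C\,\mathbb E\Psi_t/\sqrt T$. Iterating (21) then gives $\mathbb E\Psi_T\ge c$, and (17) gives $m_T\ge c/\sqrt T$. ∎

### A.5 Proof of Theorem 4.3

We keep the notation of §A.4 and put $p_k=\|r_k-x^\star\|$.

**Step 1 (each window is an approximate proximal step).** Take a window with $T/4\le\tau_k<\tau_{k+1}\le T$, and let $G=F(r_{k+1})-\mu(r_{k+1}-r_k)$. The summand in Lemma A.3 is convex in $x^t$, because $\langle F(x),x\rangle=0$. By Jensen's inequality,
$$\langle G,y-r_{k+1}\rangle\le\eta_k:=\frac{C\sqrt T\|x^{\tau_{k+1}}-x^{\tau_k}\|+M_{\tau_k,\tau_{k+1}}}{W_k}\qquad\text{for all }y\in X. \tag{22}$$
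Theorem 4.1 and $W\ge\sqrt T$ give $\mathbb E\eta_k^2\le C(\sqrt T+W)/W^2\le C/W$.

**Step 2 (contraction).** Let $\mathcal T$ be the space of vectors $v$ with $Qv=0$ and zero sum in each player's block. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

The map $J=\Pi F|_{\mathcal T}$ is skew-symmetric. It is also injective: if $Jv=0$, strict complementarity makes $x^\star+sv$ an equilibrium for small $s$, so $v=0$. Hence $\|(J-\mu I)v\|\ge\mu'\|v\|$ on $\mathcal T$ for some $\mu'>\mu$.

We have $\Pi F(x^\star)=0$ and $\|(I-\Pi)(r_{k+1}-x^\star)\|\le B\|Qr_{k+1}\|_1$. Therefore
$$\|\Pi G\|\ge\mu'p_{k+1}-\mu p_k-C\|Qr_{k+1}\|_1 .$$
In (22) take $y=x^\star+b\,\Pi G/\|\Pi G\|$ with $b$ small, or $y=x^\star$ if $\Pi G=0$. By (16) and $\langle r_{k+1}-r_k,r_{k+1}-x^\star\rangle\ge p_{k+1}(p_{k+1}-p_k)$,
$$b\|\Pi G\|+b\|Qr_{k+1}\|_1\le\eta_k+2\mu(p_k-p_{k+1})^+ .$$
The last two displays give, for some constant $C'$,
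$$\mu'p_{k+1}-\mu p_k\le C'\big(\eta_k+(p_k-p_{k+1})^+\big).$$
Whichever sign $p_k-p_{k+1}$ has, it follows that
$$p_{k+1}\le q\,p_k+C\eta_k,\qquad q=\frac{\mu+C'}{\mu'+C'}<1 .$$

**Step 3 (iteration).** At least $cT/W$ such windows precede the one containing $T$. Minkowski's inequality gives
$$\big(\mathbb E\,d(r^T)^2\big)^{1/2}\le2q^{cT/W}+C/\sqrt W .$$
Since $T/W\ge K\log T$, the first term is at most $2/\sqrt T$ for large $K$. ∎
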